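\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Global Convergence of Regularized Kernel Sobolev Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobolev descent moves a source distribution towards a target along the gradient of the witness function of the regularized kernel Sobolev discrepancy. Its known convergence guarantees are conditional on a hypothesis about the moving distribution. We prove global convergence without any such hypothesis. On the torus, for Sobolev (Mat\'ern) kernels of any order $s>d/2+2$ and any two positive Lipschitz densities, the descent with a small fixed regularization converges to the target, at a polynomial rate and along a path of finite length. The result extends to the implemented algorithm, which has finitely many features, samples and particles and a fixed step size, with error bounds that are uniform in time. We also show that every initial law of finite entropy in a fixed weak neighborhood of the target is attracted to it, for every regularization and for the MMD gradient flow. The proofs combine an exact entropy identity with a sampling inequality that controls the holes of the moving distribution.
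\end{abstract}

\section{Sobolev Discrepancy and Sobolev Descent}

This Section recalls how the Sobolev discrepancy gives rise to a transport algorithm. We work on $\T=(\mathbb{R}/2\pi\mathbb{Z})^d$ with its uniform probability measure $dx$, and identify absolutely continuous measures with their densities. We write $\nor{\cdot}_q$ for the norm of $L^2(q)$, $\hat\nu(\omega)=\int e^{-i\omega\cdot x}d\nu$ for Fourier coefficients, and $\Ent(q)=\int q\log q\,dx\geq0$ for the entropy.

\begin{definition}[Sobolev Discrepancy \cite{SobolevGAN,Mroueh}]
For probability measures $p$ and $q$,
\[
\mathcal{S}(p,q)=\sup\Big\{\int f\,d(p-q):\ f\in C^1(\T),\ \nor{\nabla f}_q\leq 1\Big\}=\nor{p-q}_{\dot H^{-1}(q)}.
\]
\end{definition}

One has $W_2(p,q)\leq 2\mathcal{S}(p,q)$ \cite{Peyre}. Up to normalization, the witness function $U$ solves $-\dv(q\nabla U)=p-q$. A distribution that is continually advected by $\nabla U$ therefore solves $\partial_tq=p-q$. It reaches $p$ along the \emph{mixture path} $e^{-t}q_0+(1-e^{-t})p$, as in Moser's construction \cite{Moser}. Mroueh \cite{Mroueh} replaced $U$ by a regularized kernel witness function that can be computed from samples. Our question is whether that function still carries $q_0$ to $p$.

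\subsection{Regularized Kernel Sobolev Descent}

Let $k(x,x')=\sum_{\omega\in\mathbb{Z}^d\setminus\{0\}}\kappa_\omega e^{i\omega\cdot(x-x')}$ with $\kappa_\omega=\kappa_{-\omega}>0$. A constant term would not affect anything below. We use two assumptions, of which the second implies the first.
\begin{enumerate}
\item[A1] $\sum_\omega|\omega|^4\kappa_\omega<\infty$.
\item[A2] There are $s>d/2+2$ and $c>0$ such that $c|\omega|^{-2s}\leq\kappa_\omega\leq c^{-1}|\omega|^{-2s}$ for all $\omega\neq0$.
\end{enumerate}
Periodized Mat\'ern kernels with smoothness parameter greater than $2$ satisfy A2. The RKHS $\cH$ consists of the real functions of mean zero with $\nor{f}^2=\sum_\omega|\hat f(\omega)|^2/\kappa_\omega<\infty$, and its feature map is $\Phi(x)=k(x,\cdot)$. The kernel mean embedding and the kernel derivative Gramian embedding of \cite{Mroueh} are
\[
\mu(q)=\int\Phi\,dq,\qquad D(q)=\int\sum_{\alpha=1}^d\partial_\alpha\Phi\otimes\partial_\alpha\Phi\,dq .
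\]
Thus $\sca{f}{D(q)g}=\int\nabla f\cdot\nabla g\,dq$, and the maximum mean discrepancy is $\MMD(p,q)=\nor{\mu(p)-\mu(q)}$. For $\lambda>0$ the regularized witness function is
\begin{equation}\label{eq:witness}
u[q]=(D(q)+\lambda I)^{-1}(\mu(p)-\mu(q)).
\end{equation}

\begin{definition}[Sobolev Descent \cite{Descent}]
The Sobolev descent from $q_0$ towards $p$ is the curve $q_t=(X_t)_\#q_0$, where $X_0=\mathrm{id}$ and $\partial_tX_t=\nabla u_t(X_t)$ with $u_t=u[q_t]$. Taking $u_t=\mu(p)-\mu(q_t)$ instead gives the MMD flow \cite{Arbel}.
\end{definition}

Under A1 both flows exist for all time and are unique (Appendix \ref{app:tools}).

\subsection{Conditional and Local Guarantees}

Mroueh, Sercu and Raj \cite{Descent} showed that $\MMD(q_t,p)$ decreases. For convergence they assumed that $\mu(p)-\mu(q)$ never lies in the null space of $D(q)$ unless it is zero. For our kernels and a target with a density, this cannot hold for all $q$, because a point mass at a maximum of the function $\mu(p)$ is stationary. Tian, Sriperumbudur, Gretton and Chen \cite{Tian} obtained global guarantees in continuous and discrete time under a regularity condition on the difference of the mean embeddings. For the MMD flow, Arbel et al.\ \cite{Arbel} assumed that $\mathcal{S}(p,q_t)$ stays bounded.

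Results without such hypotheses are known for the MMD flow in special regimes. For the singular Coulomb kernel ($s=1$) convergence is global \cite{BV,Chizat}. For $s>1$, Chizat, Colombo, Colombo and Fern\'andez-Real \cite{Chizat} proved local convergence for data with Sobolev regularity. Lin and Rigollet \cite{LinRigollet} proved global convergence for the uniform target by an entropy inequality. We know of no earlier theorem that gives convergence of Sobolev descent between general densities from assumptions on $k$, $\lambda$, $p$ and $q_0$ alone.

\section{Global Convergence of Sobolev Descent}

For $a>0$ and $L\geq0$, let $\cP(a,L)$ be the set of $L$-Lipschitz probability densities that are bounded below by $a$. Under A2 we set
\[
\theta=\frac{2}{2s+d},\qquad \beta=\frac{1}{2-\theta}\in\Big(\frac12,1\Big).
\]

\begin{theorem}[Global Convergence]\label{thm:global}
Assume A2. There are $\lambda_0>0$ and $C$, depending only on $k,a,L$, such that the following holds for all $p,q_0\in\cP(a,L)$ and all $0<\lambda\leq\lambda_0$.

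1) \textbf{Convergence along the mixture path.} For every $t\geq0$,
\[
\MMD\big(q_t,\;e^{-t}q_0+(1-e^{-t})p\big)\leq C\,\frac{\sqrt{\lambda\log^3(1/\lambda)}}{(1+t)^{\beta}} .
\]
In particular $\MMD(q_t,p)\leq C(1+t)^{-\beta}$ and $W_2(q_t,p)\leq C(1+t)^{-\beta/s}$.

2) \textbf{Exact transport.} The length $\int_0^\infty\nor{\nabla u_t}_{q_t}dt$ is finite, and $X_t$ converges in $L^2(q_0)$ to a map $X_\infty$ with $(X_\infty)_\#q_0=p$.
\end{theorem}

The source need not be close to the target. Moreover $\lambda$ stays fixed as $t\to\infty$, so the regularization leaves no bias. The proof shows that the descent follows the mixture path until it enters the basin described next.

\begin{theorem}[A Basin of Attraction in the Weak Topology]\label{thm:basin}
Assume A2. There is $c_0>0$, depending only on $k$ and $a$, with the following property. Let $p\in\cP(a,L)$, and let $q_0$ be any density with
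\[
\Ent(q_0)<\infty\qquad\text{and}\qquad L\,\MMD(q_0,p)^\theta\leq c_0 .
\]
Then Sobolev descent with any $\lambda>0$, and also the MMD flow, satisfy $\MMD(q_t,p)=O(t^{-\beta})$ and conclusion 2) of Theorem \ref{thm:global}.
\end{theorem}

The size of this basin does not depend on any norm of $q_0$, or on its entropy. The initial density may be unbounded and may vanish on most of the torus. The local theory of \cite{Chizat} gives faster rates but requires regular data. Since $\MMD$ is bounded, the closeness condition is void for small $L$. For our kernels, global convergence of the MMD flow thus extends from the uniform target \cite{LinRigollet} to a Lipschitz neighborhood of it.

In general $\lambda_0$ must depend on the data, and the closeness condition cannot be dropped.

\begin{proposition}[A Trap]\label{prop:trap}
For $d=1$ there are a kernel satisfying A2 and a smooth positive density $p$ such that, for every $\lambda>0$, Sobolev descent from some smooth positive density $q_0$ does not converge to $p$.
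\end{proposition}

For targets that vanish, for instance those with disconnected support, and for the Gaussian kernel, we prove that the descent succeeds in the limit $\lambda\to0$.

\begin{proposition}[Vanishing Targets and the Gaussian Kernel]\label{prop:gauss}
Let $q_0>0$ and $p\geq0$ be densities. Assume either that A2 holds and both are Lipschitz, or that $\kappa_\omega=e^{-\sigma|\omega|^2}$ with $\sigma>0$ and both are $C^\infty$. Then, as $\lambda\to0$, the quantity $\MMD(q_t,e^{-t}q_0+(1-e^{-t})p)$ is $O(\sqrt\lambda)$ on bounded time intervals and tends to zero uniformly in $t\geq0$.
\end{proposition}

\section{Entropy and Holes: Understanding $D(q_t)$}

The descent slows down when $q_t$ has holes, because $D(q_t)$ does not see a gradient that lives inside them. We do not try to bound $q_t$ from below. We measure the holes in a norm one derivative stronger than that of $\cH$,
\[
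\nor{g}_*^2=\sum_\omega|\omega|^2|\hat g(\omega)|^2/\kappa_\omega\ \geq\ \nor{g}^2 ,
\]
and we show that the entropy controls exactly this norm.

\subsection{An Entropy Identity}

We compare $q_t$ with $\rho_t=p+e^{-t}(\rho_0-p)$. The two useful choices are $\rho_0=q_0$ and $\rho_0=p$. Set $\delta=\mu(\rho_t)-\mu(q_t)$, $f=\lambda u_t$, and
\begin{equation}\label{eq:notation}
y=\nor{\delta},\qquad \Gamma=\nor{\delta}_*,\qquad \cI=\frac1\lambda\nor{\nabla f}_{q_t}^2+\nor{\delta-f}^2,\qquad \cE=\lambda\Ent(q_t)+\frac{\Gamma^2}{2}.
\end{equation}

\begin{lemma}[Entropy and Energy Identities]\label{lem:identity}
Assume A1. Let $p$ and $\rho_0$ be Lipschitz densities, and let $\Ent(q_0)<\infty$. Then
\begin{align}
\frac{d\cE}{dt}+\Gamma^2&=\int\nabla f\cdot\nabla\rho_t\,dx,\label{eq:entropy}\\
\frac{d}{dt}\frac{y^2}{2}+\cI&=\int f\,(p-\rho_t)\,dx.\label{eq:energy}
\end{align}
\end{lemma}

For $\rho_0=p$, Equation \eqref{eq:energy} is the decrease of the MMD found in \cite{Descent}. Equation \eqref{eq:entropy} is a counterpart for Sobolev descent of the entropy dissipation used in \cite{LinRigollet}. Adding an entropy to a kernel energy in order to cancel the worst term is also the idea behind the modulated free energy of \cite{BJW}.

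\subsection{A Sampling Inequality}

The right-hand sides in Lemma \ref{lem:identity} involve $\nabla f$ on the whole torus, while the dissipation $\cI$ sees it only where $q_t$ has mass. The next Lemma connects the two.

\begin{lemma}[Sampling Inequality]\label{lem:sampling}
Let $r>d/2$. There is $C=C(d,r)$ such that, for every probability density $\rho\geq a>0$, every probability measure $q$ and every $g\in H^r(\T)$,
\[
a\int|g|\,dx\leq C\Big(\int|g|\,dq+\nor{\rho-q}_{H^{-r}}\nor{g}_{H^r}\Big).
\]
\end{lemma}

This does not follow from duality, since $|g|$ need not belong to $H^r$. The proof uses two devices from scattered data approximation: local polynomial approximation \cite{NWW}, and a covering adapted to the local size of the holes, with bump functions placed in them \cite{KS}. It is essential below that the error is linear in $\nor{\rho-q}_{H^{-r}}$.

\begin{lemma}[A \L ojasiewicz Inequality with a Defect]\label{lem:loj}
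Assume A2. Let $\rho\geq a$ be a probability density, $q$ a probability measure, $\lambda>0$ and $\delta,f\in\cH$. Put $y=\nor\delta$ and $\cI=\lambda^{-1}\nor{\nabla f}_q^2+\nor{\delta-f}^2$, and let $\Gamma\geq\max(\nor{\delta}_*,\nor{\mu(\rho)-\mu(q)}_*)$. The following hold with constants depending only on $k$ and $a$.

1) For every $M>0$,
\begin{align}
\nor{\nabla f}_{L^1}&\leq C\big(\sqrt{\lambda\cI}+\Gamma\nor f\big),\label{eq:L1}\\
y&\leq\Gamma/M+\sqrt{\cI}+CM^{1/\theta-1}\nor{\nabla f}_{L^1}.\label{eq:split}
\end{align}

2) Let $w(y)=y^{-\theta}+\lambda y^{\theta-2}$, with the convention $w(y)\cI=0$ when $y=0$. If $\nor f\leq y$, then
\begin{equation}\label{eq:loj}
y^{2-\theta}+\sqrt{\lambda\cI}+\nor{\nabla f}_{L^1}\leq C_1\big(y^\theta\Gamma^2+w(y)\cI\big).
\end{equation}
\end{lemma}

The defect $y^\theta\Gamma^2$ cannot be removed, since $\cI=0$ at every stationary measure. For small $y$, however, it is absorbed by the term $\Gamma^2$ in \eqref{eq:entropy}. Staying near a spurious stationary measure close to $p$ therefore consumes entropy at a definite rate, and only a finite amount is available.

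\section{Empirical Finite Dimensional Sobolev Descent and Generalization Bounds}

We now turn to the algorithm that is run in practice. Let $P_R$ be the orthogonal projection of $\cH$ onto the frequencies $|\omega|\leq R$. The feature map $P_R\Phi$ has dimension $O(R^d)$, and the function $u_j$ below is its regularized empirical witness function in the sense of \cite{Mroueh}.

\begin{definition}[Empirical Sobolev Descent \cite{Descent}]
Let $p^N$ be the empirical measure of $N$ independent samples from $p$. Independently, draw $x_1^0,\dots,x_n^0$ i.i.d.\ from $q_0$. Write $q^n_j$ for the empirical measure of $x_1^j,\dots,x_n^j$, and for a step size $\tau>0$ iterate
\[
u_j=\big(P_RD(q_j^n)P_R+\lambda I\big)^{-1}P_R\big(\mu(p^N)-\mu(q_j^n)\big),\qquad x_i^{j+1}=x_i^j+\tau\nabla u_j(x_i^j).
\]
\end{definition}

\begin{theorem}[Convergence of the Algorithm]\label{thm:algo}
In the setting of Theorem \ref{thm:global}, fix $0<\lambda\leq\lambda_0$. There are $\tau_0>0$ and $C$, depending only on $k,a,L,\lambda$, such that for all $0<\tau\leq\tau_0$, all $j,n,N\geq1$ and all $1\leq R\leq\infty$,
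\[
\E\,\MMD(q_j^n,p)\leq C\Big(\underbrace{(j\tau)^{-\beta}}_{\text{optimization}}+\underbrace{n^{-\beta}}_{\text{particles}}+\underbrace{N^{-1/2}}_{\text{samples}}+\underbrace{R^{-(s-1-d/2)}}_{\text{features}}\Big).
\]
Here $\MMD$ refers to the full kernel $k$.
\end{theorem}

No term grows with the number of iterations, no noise is injected, and the step size causes no bias. Since $\beta>1/2$, the particle term is smaller than the Monte Carlo error $n^{-1/2}$. An empirical measure has infinite entropy, so the proof uses the entropy of the joint law of the particles. We borrow this idea from the analysis of Stein variational gradient descent in \cite{BBG}.

\begin{remark}
Our constants are not dimension free, the threshold $\lambda_0$ given by the proof deteriorates quickly with $L/a$, and we do not claim that $\beta$ is optimal. We do not prove exact convergence at fixed $\lambda$ for the Gaussian kernel, and we do not treat singular targets.
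\end{remark}

\appendix

\section{Proofs: Entropy and Holes}\label{app:tools}

Under A1 the map $\Phi$ is $C^2$ for the norm $\nor\cdot$ and $C^1$ for the norm $\nor\cdot_*$. In particular $\nor{g}_{C^2}\leq C\nor g$, and $\nor{\mu(\nu)}_*\leq C$ for every probability measure $\nu$. The Fourier coefficients of $\mu(\nu)$ are $\kappa_\omega\hat\nu(\omega)$. Hence, whenever $\nor g_*<\infty$,
\begin{equation}\label{eq:star}
\sca{\mu(\nu)}{g}_*=-\int\Delta g\,d\nu .
\end{equation}
For nonnegative operators $D$ and $D'$, the resolvent identity gives
\begin{equation}\label{eq:resolvent}
\nor{(D+\lambda I)^{-1}g-(D'+\lambda I)^{-1}g'}\leq\lambda^{-1}\nor{g-g'}+\lambda^{-2}\nor{D-D'}_{op}\nor{g'} .
\end{equation}
So $q\mapsto u[q]$ is bounded and Lipschitz from the distance $W_1$ to $\cH$. Picard's theorem, applied to $X_t-\mathrm{id}\in C(\T;\mathbb{R}^d)$, gives a unique global descent. The curve $t\mapsto u_t$ is Lipschitz in $\cH\subset C^2$, so each $X_t$ is a $C^1$ diffeomorphism. The same holds for the MMD flow.

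\begin{proof}[Proof of Lemma \ref{lem:identity}]
By \eqref{eq:witness},
\[
\frac{d}{dt}\mu(q_t)=D(q_t)u_t=\mu(p)-\mu(q_t)-f,
\]
where the derivative exists in the norm $\nor\cdot_*$. Also $\frac{d}{dt}\mu(\rho_t)=\mu(p)-\mu(\rho_t)$. Therefore $\dot\delta=f-\delta$, and \eqref{eq:star} gives
\[
\frac{d}{dt}\frac{\Gamma^2}{2}=-\Gamma^2-\int\Delta f\,d\rho_t+\int\Delta f\,dq_t .
\]
Liouville's formula gives $\frac{d}{dt}\Ent(q_t)=-\int\Delta u_t\,dq_t$. Multiplied by $\lambda$, this cancels the last term. An integration by parts yields \eqref{eq:entropy}.

Next, take the inner product of $(D(q_t)+\lambda I)u_t=\mu(p)-\mu(q_t)$ with $f$:
\[
\lambda^{-1}\nor{\nabla f}_{q_t}^2+\nor f^2=\sca f\delta+\int f(p-\rho_t)\,dx .
\]
Thus $\cI=y^2-\sca f\delta+\int f(p-\rho_t)dx$. Since $\frac{d}{dt}y^2/2=\sca f\delta-y^2$, we obtain \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sampling}]
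Identify $\T$ with $Q_0=[0,2\pi)^d$. For a half-open dyadic subcube $Q$, let $\ell_Q$ be its side and $|Q|$ its measure. Let $[g]_{r,Q}$ be the top order Sobolev seminorm on $Q$. For integer $r$ this is $\nor{\nabla^rg}_{L^2(Q)}$. For $r=m+\gamma$ with $m$ an integer and $0<\gamma<1$, it is given by
\[
[g]_{r,Q}^2=\iint_{Q\times Q}\frac{|\nabla^mg(x)-\nabla^mg(x')|^2}{|x-x'|^{d+2\gamma}}\,dx\,dx' .
\]
For disjoint cubes, $\sum_Q[g]_{r,Q}^2\leq C\nor g_{H^r}^2$. The Bramble--Hilbert lemma (see \cite{DS} for fractional orders), the Sobolev embedding and scaling give, for each $Q$, a polynomial $P$ of degree less than $r$ with
\begin{equation}\label{eq:BH}
\sup_Q|g-P|\leq C\ell_Q^{r-d/2}[g]_{r,Q}.
\end{equation}
Such polynomials satisfy $\sup_Q|\nabla P|\leq C\ell_Q^{-1}\sup_Q|P|$. We can therefore fix $J=J(d,r)$ so that $|P|\geq\frac12\sup_Q|P|$ on at least one descendant of $Q$ that lies $J$ generations below $Q$.

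Call a cube $Q$ \emph{light} if $q(Q)<a|Q|/4$. Consider the cubes that have a light descendant exactly $J+1$ generations below them, and let $\cQ$ be the family of maximal such cubes. They are disjoint. For each $Q\in\cQ$, choose one such light descendant $Q'$.

\textbf{Step 1. The size of the holes.} We claim that
\begin{equation}\label{eq:holes}
a\Big(\sum_{Q\in\cQ}\ell_Q^{2r+d}\Big)^{1/2}\leq C\nor{\rho-q}_{H^{-r}} .
\end{equation}
Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\leq\chi\leq1$ and mean at least $1/2$, and let $\chi_{Q'}$ be its rescaling to $Q'$. Then $\int\chi_{Q'}d(\rho-q)\geq a|Q'|/4$. For a finite subfamily of $\cQ$, put
\[
\varphi=\sum_Q\ell_Q^{2r}\chi_{Q'},\qquad S=\sum_Q\ell_Q^{2r+d}.
\]
Then $\int\varphi\,d(\rho-q)\geq aS/C$, so it suffices to show that $\nor\varphi_{H^r}^2\leq CS$.

For integer $r$ this follows from scaling and the disjointness of the supports. For $r=m+\gamma$ we split the double integral over $\T\times\T$. Pairs $(x,x')$ in the same $Q'$ contribute at most $CS$ by scaling. For the other pairs, bound the numerator by $2|\nabla^m\varphi(x)|^2+2|\nabla^m\varphi(x')|^2$. The support of $\chi_{Q'}$ is at distance at least $\ell_Q/C$ from the complement of $Q'$. These pairs therefore contribute at most $C\sum_Q\ell_Q^{-2\gamma}\nor{\nabla^m\varphi}_{L^2(Q')}^2\leq CS$. This proves \eqref{eq:holes}.

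\textbf{Step 2. Inside the cubes.} If $Q_0\in\cQ$, then \eqref{eq:holes} gives $a\leq C\nor{\rho-q}_{H^{-r}}$, and the Lemma follows from $\nor g_{L^1}\leq\nor g_{H^r}$. Otherwise each $Q\in\cQ$ has a parent. By maximality, no cube $J$ generations below $Q$ is light, because such a cube lies $J+1$ generations below the parent.

Take $P$ from \eqref{eq:BH}, and a cube $Q''$, $J$ generations below $Q$, on which $|P|\geq\frac12\sup_Q|P|$. Then
\[
\sup_Q|g|\leq2\inf_{Q''}|g|+C\ell_Q^{r-d/2}[g]_{r,Q},\qquad q(Q'')\geq 2^{-Jd-2}a|Q| .
\]
It follows that
\[
a\int_Q|g|\,dx\leq C\int_Q|g|\,dq+Ca\,\ell_Q^{r+d/2}[g]_{r,Q}.
\]
Summing over $\cQ$ with the Cauchy--Schwarz inequality and \eqref{eq:holes} gives the required bound on $\bigcup\cQ$.

\textbf{Step 3. Outside the cubes.} Let $\Omega=Q_0\setminus\bigcup\cQ$. No light cube of generation at least $J+1$ meets $\Omega$. By the dyadic differentiation theorem, the absolutely continuous part of $q$ has density at least $a/4$ almost everywhere on $\Omega$. Hence $a\int_\Omega|g|dx\leq4\int_\Omega|g|dq$.
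\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loj}]
1) By A2, $\nor{\partial_\alpha f}_{H^{s-1}}\leq C\nor f$ and $\nor{\rho-q}_{H^{1-s}}\leq C\Gamma$. Also $\nor{\nabla f}_q\leq\sqrt{\lambda\cI}$. Lemma \ref{lem:sampling} with $r=s-1$ and $g=\partial_\alpha f$ gives \eqref{eq:L1}. For \eqref{eq:split}, write
\[
\delta=(I-P_M)\delta+P_M(\delta-f)+P_Mf.
\]
The first two terms have norms at most $\Gamma/M$ and $\sqrt\cI$. Since $|\omega||\hat f(\omega)|\leq\nor{\nabla f}_{L^1}$, the third satisfies $\nor{P_Mf}^2\leq CM^{2s-2+d}\nor{\nabla f}_{L^1}^2$. Finally, $s-1+d/2=1/\theta-1$.

2) We may assume $y>0$. Insert \eqref{eq:L1} into \eqref{eq:split} with $M=y^{-\theta}$:
\[
y\leq C\big(y^\theta\Gamma+\sqrt\cI+y^{\theta-1}\sqrt{\lambda\cI}\big).
\]
Squaring and dividing by $y^\theta$ bounds the first term of \eqref{eq:loj}. The other two are then bounded using \eqref{eq:L1} and the inequalities $\sqrt{\lambda\cI}\leq y^{2-\theta}+w(y)\cI$ and $\Gamma y\leq y^\theta\Gamma^2+y^{2-\theta}$.
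\end{proof}

\section{Proofs: Global Convergence}

\begin{proof}[Proof of Theorem \ref{thm:basin}]
Set $c_0=1/(4C_1)$ and use the notation \eqref{eq:notation} with $\rho_t\equiv p$. Then $f=\lambda(D(q_t)+\lambda I)^{-1}\delta$, so $\nor f\leq y$. By \eqref{eq:energy}, $\frac{d}{dt}y^2/2=-\cI$. Hence $y$ is nonincreasing, and
\[
\int_0^\infty w(y)\cI\,dt\leq\int_0^{y(0)}z\,w(z)\,dz\leq y(0)^{2-\theta}+\frac{\lambda}{\theta}\,y(0)^\theta .
\]
The condition $Ly^\theta\leq c_0$ holds at all times. So \eqref{eq:entropy} and \eqref{eq:loj} give
\[
\frac{d\cE}{dt}+\Gamma^2\leq L\nor{\nabla f}_{L^1}\leq\frac{\Gamma^2}{4}+LC_1w(y)\cI .
\]
Since $\cE\geq0$, this bounds $\int_0^\infty\Gamma^2dt$. Integrating \eqref{eq:loj} in time now yields
\begin{equation}\label{eq:integral}
\int_0^\infty\big(y^{2-\theta}+\sqrt{\lambda\cI}\big)dt\leq C\big(\cE(0)+y(0)^{2-\theta}+\lambda y(0)^\theta\big),
\end{equation}
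with $C$ depending only on $k,a,L$.

By monotonicity, $t\,y(t)^{2-\theta}$ is bounded, which is the claimed rate. The length is finite because $\lambda\nor{\nabla u_t}_{q_t}\leq\sqrt{\lambda\cI}$. Since $\nor{\partial_tX_t}_{q_0}=\nor{\nabla u_t}_{q_t}$, the maps $X_t$ converge in $L^2(q_0)$. The image of $q_0$ under the limit has the same mean embedding as $p$. It equals $p$ because every $\kappa_\omega$ is positive.

For the MMD flow, take $f=\delta$ and $\lambda=1$ in Lemma \ref{lem:loj}, so that $\cI=\nor{\nabla\delta}_{q_t}^2$, and put $\cE=\Ent(q_t)$. Again $\frac{d}{dt}y^2/2=-\cI$. By Liouville's formula and \eqref{eq:star},
\[
\frac{d\cE}{dt}=-\int\Delta\delta\,dq_t=-\Gamma^2+\int\nabla\delta\cdot\nabla p\,dx .
\]
These are the two identities used above, so the same proof applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Constants depend only on $k,a,L$, and we assume $\lambda\leq1/e$. In Steps 1 and 2 we use \eqref{eq:notation} with $\rho_0=q_0$. Then $\rho_t\in\cP(a,L)$ and $\delta(0)=0$. Densities in $\cP(a,L)$ are uniformly bounded, so $\cE(0)\leq C\lambda$.

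Put $F=\nor{\nabla f}_{L^1}$. Lemma \ref{lem:identity} and the Poincar\'e inequality $\nor f_{L^1}\leq CF$ give
\begin{equation}\label{eq:two}
\frac{d\cE}{dt}+\Gamma^2\leq LF,\qquad \frac{d}{dt}\frac{y^2}{2}+\cI\leq C_2e^{-t}F .
\end{equation}
Since $\nor f\leq y+\sqrt\cI$, Equation \eqref{eq:L1} gives
\begin{equation}\label{eq:F}
F\leq C\big(\sqrt{\lambda\cI}+\Gamma y+\Gamma\sqrt\cI\big).
\end{equation}

\textbf{Step 1. Bounded times.} By \eqref{eq:F}, Young's inequality and $y\leq\Gamma$, we have $(L+C_2)F\leq\cI+C(\lambda+\Gamma^2)$. Add the two inequalities in \eqref{eq:two} and use $\Gamma^2\leq2\cE$. Gr\"onwall's lemma gives
\begin{equation}\label{eq:short}
\cE+y^2/2\leq C\lambda e^{Ct}.
\end{equation}

\textbf{Step 2. Times up to $t_\lambda=\log(1/\lambda)$.} Insert \eqref{eq:F} into \eqref{eq:split}. If $\Gamma$ is below a threshold $\gamma_M>0$, the term in $\Gamma y$ can be moved to the left, and we get $y\leq2\Gamma/M+C_M\sqrt\cI$. Returning to \eqref{eq:F},
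\[
F\leq C\sqrt{\lambda\cI}+C\Gamma^2/M+C_M\Gamma\sqrt\cI ,
\]
where $C$ does not depend on $M$. Fix $M$ so that $(L+1)C/M\leq1/2$. By Young's inequality there is a constant $B$ such that
\[
(L+1)F\leq\Gamma^2+B\cI+\lambda\qquad\text{whenever }\Gamma\leq\gamma_M .
\]
Choose $T_1\geq0$ with $BC_2e^{-T_1}\leq1$. For $t\geq T_1$ and $\Gamma\leq\gamma_M$, Equation \eqref{eq:two} gives $\frac{d}{dt}(\cE+By^2/2)\leq\lambda$. Together with \eqref{eq:short}, this shows that
\begin{equation}\label{eq:medium}
\Gamma^2/2\leq\cE\leq C\lambda(1+t)
\end{equation}
until the first time that $\Gamma$ reaches $\gamma_M$. For $\lambda_0$ small, this time is larger than $t_\lambda$. So \eqref{eq:medium} holds on $[0,t_\lambda]$. Since $y\leq\Gamma$ and $\beta<1$, it implies the first bound of 1) on that interval.

\textbf{Step 3. Later times.} Let $\Lambda=\lambda t_\lambda\in[\lambda,1]$, and from now on use \eqref{eq:notation} with $\rho_t\equiv p$. At time $t_\lambda$, the embedding of the mixture path is within $C\lambda$ of $\mu(p)$ in the norm $\nor\cdot_*$. Hence \eqref{eq:medium} gives $\cE(t_\lambda)+y(t_\lambda)^2\leq C\Lambda$.

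For $\lambda_0$ small, Theorem \ref{thm:basin} applies from time $t_\lambda$ on, and this proves 2). The right-hand side of \eqref{eq:integral}, taken at time $t_\lambda$, is at most $C\Lambda^{1-\theta/2}$. By monotonicity, $(1+t-t_\lambda)\,y(t)^{2-\theta}\leq C\Lambda^{1-\theta/2}$ for $t\geq t_\lambda$. Since $1+t\leq(1+t_\lambda)(1+t-t_\lambda)$, we obtain
\[
\MMD(q_t,p)\leq C\sqrt\Lambda\;t_\lambda\,(1+t)^{-\beta}.
\]
For these times the mixture path is within $Ce^{-t}\leq C\sqrt\lambda\,e^{-t/2}$ of $p$ in MMD. This proves the MMD bounds in 1).

\textbf{Step 4. The Wasserstein distance.} Let $q^\eta$ and $p^\eta\geq a$ be the convolutions of $q_t$ and $p$ with the heat kernel at time $\eta^2$. Each convolution moves a measure by at most $C\eta$ in $W_2$. The inequality $W_2\leq2\mathcal{S}$ and A2 give
\[
W_2(q_t,p)\leq C\eta+2a^{-1/2}\nor{q^\eta-p^\eta}_{\dot H^{-1}(dx)}\leq C\eta+C\eta^{1-s}\MMD(q_t,p).
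\]
Take $\eta=\MMD(q_t,p)^{1/s}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trap}]
\textbf{Step 1. A stable stationary measure.} Let $g(x)=5\cos x+3\cos3x$. Since $g'(x)=-4\sin x\,(9\cos^2x-1)$, this function has nondegenerate local maxima at $0$ and $\pm\arccos(-1/3)$. Let $q_*$ give the masses $(m_1,m_2,m_3)=(1/4,3/8,3/8)$ to these three points $x_1,x_2,x_3$. Then $\hat q_*(1)=0$ and $\hat q_*(3)=8/9$. Put
\[
p(x)=1+2\sum_{l\geq1}(8/9)^l\cos(3lx)+\frac{g(x)}{200}\ \geq\ \frac1{17}-\frac{8}{200}>0 .
\]
For the kernel $k_0$ with $\kappa_{\pm1}=\kappa_{\pm3}=1$ and no other frequency, $\delta_*:=\mu(p)-\mu(q_*)$ equals $g/200$.

View $\frac12\MMD^2(q_*,p)$ as a function of the three positions. Its gradient is $(-m_i\delta_*'(x_i))_i=0$. Its Hessian is a Gram matrix plus $\mathrm{diag}(-m_i\delta_*''(x_i))$, and so is positive definite. Let $k$ be the sum of $k_0$ and a small positive multiple of a kernel satisfying A2. Then $k$ satisfies A2. By the implicit function theorem we can move the atoms slightly so that, for the kernel $k$, we still have $\delta_*'(x_i)=0$ and $\delta_*''(x_i)<0$. In particular $D(q_*)\delta_*=0$ and $u[q_*]=\delta_*/\lambda$.

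\textbf{Step 2. Trapping.} Choose disjoint closed intervals $I_i$ centered at $x_i$, on which $\delta_*''<0$, with $p(\bigcup I_i)<1/2$. The map $q\mapsto u[q]$ is weakly continuous, and $\MMD$ metrizes weak convergence. Hence $u[q]'$ points strictly into $I_i$ at both endpoints whenever $\MMD(q,q_*)$ is small.

Let $q_0=(1-\xi)\sum_im_i\phi_i+\xi$, where $\phi_i$ is a smooth density supported within distance $\xi$ of $x_i$. As long as the trajectories from the support of each $\phi_i$ stay in $I_i$, we have $\int\delta_*\,d(q_t-q_*)\leq C\xi$. Since $\MMD(q_t,p)$ decreases, it follows that
\[
\MMD^2(q_t,q_*)=\MMD^2(q_t,p)-\nor{\delta_*}^2+2\int\delta_*\,d(q_t-q_*)\leq C\xi .
\]
For small $\xi$, there is therefore no first time at which one of these trajectories reaches an endpoint. So $q_t(\bigcup I_i)\geq1-\xi$ for all $t$, and $q_t$ does not converge to $p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
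Take $\rho_0=q_0$. Since $\MMD(q_t,p)$ decreases, we have $\MMD(q_t,\rho_t)\leq\MMD(q_T,\rho_T)+Ce^{-T}$ for $t\geq T$. It therefore suffices to prove the bound $O(\sqrt\lambda)$ on $[0,T]$, with constants that may depend on $T$. On this interval $\rho_t\geq e^{-T}\min q_0$. Under A2, Step 1 of the proof of Theorem \ref{thm:global} then applies without change.

For the Gaussian kernel, let $U_t$ be the smooth solution with mean zero of $-\dv(\rho_t\nabla U_t)=p-\rho_t$. We omit the index $t$. Put $b=\nabla\log\rho$, so that $\partial_t\log\rho=-\Delta U-b\cdot\nabla U$. Set
\[
G=\int q\log(q/\rho)\,dx+\frac{\Gamma^2}{2\lambda}=\frac{\cE}{\lambda}-\int\log\rho\,dq .
\]
Then $G(0)=0$. Using \eqref{eq:entropy} and $\int\partial_t\log\rho\,d\rho=0$, we get
\begin{equation}\label{eq:G}
\frac{dG}{dt}\leq\int\big(b\cdot\nabla(u-U)-\Delta U\big)\,d(\rho-q).
\end{equation}
The Hellinger distance $h=\nor{\sqrt\rho-\sqrt q}_{L^2}$ satisfies $h^2\leq G$ and $|\int g\,d(\rho-q)|\leq h(\nor g_\rho+\nor g_q)$.

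For small $\lambda$, define $M$ by $e^{-\sigma M^2}=\sqrt\lambda$, and put $\eta=M^{-d}$ and $V=P_MU$. Then
\[
\nor V_*\leq C\lambda^{-1/4},\qquad \nor{U-V}_{C^2}\leq C\eta,\qquad \lambda^{1/4}\leq C\eta .
\]
Let $v=u-V$ and $W^2=\nor{\nabla v}_q^2+\lambda\nor v^2$. Since $\sum_\omega\min(1,|\omega|^2\kappa_\omega/\lambda)\leq CM^d$, the Cauchy--Schwarz inequality gives $\nor{\nabla v}_\infty^2\leq CM^d(\nor{\nabla v}_\rho^2+\lambda\nor v^2)$. We also have $\nor{\nabla v}_\rho^2\leq2\nor{\nabla v}_q^2+2h^2\nor{\nabla v}_\infty^2$. Hence there is $c>0$ such that $\nor{\nabla v}_\rho\leq CW$ as long as $G\leq c\eta$.

Under this condition, testing the equation for $u$ with $v$ gives
\[
W^2=\int\nabla U\cdot\nabla v\,d(\rho-q)+\int\nabla(U-V)\cdot\nabla v\,dq+\sca{v}{\delta-\lambda V}\leq C(\sqrt G+\eta)W .
\]
By \eqref{eq:star}, $-\int\Delta V\,d(\rho-q)=\sca\delta V_*\leq C\sqrt G\,\lambda^{1/4}$. Thus \eqref{eq:G} becomes
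\[
\frac{dG}{dt}\leq Ch(W+\eta)+C\sqrt G\,\lambda^{1/4}\leq C(G+\eta^2).
\]
So $G\leq C\eta^2$, and for small $\lambda$ the condition $G\leq c\eta$ persists on $[0,T]$. Finally, $y^2\leq\Gamma^2\leq2\lambda G$.
\end{proof}

\section{Proofs: Empirical Sobolev Descent}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
Constants may now depend on $\lambda$, but not on $j,n,N,R,\tau$. Define
\[
\varepsilon^2=\sum_\omega|\omega|^4\kappa_\omega\big|\widehat{p^N}(\omega)-\hat p(\omega)\big|^2+\sum_{|\omega|>R}|\omega|^2\kappa_\omega ,
\]
so that $\E\varepsilon\leq C(N^{-1/2}+R^{-(s-1-d/2)})$. We condition on $p^N$ and prove the bound $C((j\tau)^{-\beta}+n^{-\beta}+\varepsilon)$. Since $\MMD$ is bounded, we may assume that $\varepsilon$ and $1/n$ are smaller than any fixed constant.

At step $j$, omitting the index when possible, write $q=q_j^n$ and $u=u_j$, and put
\[
\delta=P_R(\mu(p^N)-\mu(q)),\quad f=\lambda u,\quad y=\nor\delta,\quad\Gamma=\nor\delta_*,\quad\cI=\lambda\nor{\nabla u}_q^2+\nor{\delta-f}^2 .
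\]
Then $\nor f\leq y$, $P_RD(q)u=\delta-f$ and $\sca{\delta}{\delta-f}=\cI$. Moreover
\begin{equation}\label{eq:trunc}
\nor{\mu(p)-\mu(q)-\delta}_*\leq2\varepsilon .
\end{equation}
Hence \eqref{eq:loj} holds with $\Gamma+2\varepsilon$ in place of $\Gamma$.

\textbf{Step 1. One iteration.} Both $y^2$ and $\Gamma^2$ are integrals against $(q-p^N)^{\otimes2}$ of kernels whose $C^2$ norms are bounded uniformly in $R$. We expand them in the particle positions. The remainders are at most $C\tau^2\nor{\nabla u}_q^2$, and the first order variation of $\delta$ is $-\tau(\delta-f)$. For $\tau_0$ small this gives
\begin{equation}\label{eq:stepy}
y_{j+1}^2\leq y_j^2-\tau\cI_j .
\end{equation}
So $y_j$ is nonincreasing. Since $w$ is decreasing, we also get, along every trajectory,
\begin{equation}\label{eq:sumw}
\tau\sum_jw(y_j)\cI_j\leq\int_0^{y_0}2z\,w(z)\,dz\leq C .
\end{equation}
By \eqref{eq:star} and the definition of $\varepsilon$,
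\[
\sca\delta f_*=\int\Delta f\,d(q-p^N)\leq\int\Delta f\,dq+L\nor{\nabla f}_{L^1}+\varepsilon y .
\]
The expansion of $\Gamma^2$ therefore gives
\begin{equation}\label{eq:stepG}
\frac{\Gamma_{j+1}^2-\Gamma_j^2}{2\tau}\leq-\Gamma^2+\int\Delta f\,dq+L\nor{\nabla f}_{L^1}+\varepsilon y+C\tau y^2 .
\end{equation}

\textbf{Step 2. The Jacobian.} An iteration is the $C^1$ map $\Psi=\mathrm{id}+\tau b$ of $(\T)^n$, where $b_i=\nabla u(x_i)$ and $u$ depends on all the positions. By \eqref{eq:resolvent}, $\nor{\partial_{x_l}u}\leq C/n$. So $\nabla b$ is the sum of the block diagonal matrix with blocks $\nabla^2u(x_i)$ and a matrix whose entries are at most $C/n$ in absolute value. Consequently
\[
\nor{\nabla b}_{op}\leq C,\qquad\nor{\nabla b}_{HS}^2\leq C(ny^2+1),\qquad\Big|\tr\nabla b-n\int\Delta u\,dq\Big|\leq C .
\]
For $\tau_0$ small we have $\nor{\tau\nabla b}_{op}\leq1/2$, so $\Psi$ is a diffeomorphism. The series for the logarithm shows that $|\log\det(I+A)-\tr A|\leq\nor A_{HS}^2$ when $\nor A_{op}\leq1/2$. Hence
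\begin{equation}\label{eq:jac}
-\frac{\lambda}{n\tau}\log\det\nabla\Psi\leq-\int\Delta f\,dq+C\tau y^2+\frac Cn .
\end{equation}

\textbf{Step 3. Entering the basin.} Fix $y_*>0$ with $Ly_*^\theta\leq c_0$. By Theorem \ref{thm:global} there is $T\geq1$ such that the continuous descent satisfies $\MMD(q_t,p)\leq y_*/2$ for $t\geq T$. Put $j_0=\lceil T/\tau\rceil$.

Let $\bar q_t$ be the empirical measure of the points $X_t(x_i^0)$, which are i.i.d.\ with law $q_t$. Set
\[
\zeta_t=\nor{\mu(\bar q_t)-\mu(q_t)}+\nor{D(\bar q_t)-D(q_t)}_{HS},\qquad Z=\zeta_{j_0\tau}+\tau\sum_{j<j_0}\zeta_{j\tau}.
\]
Then $\E\zeta_t^2\leq C/n$ and $\E Z^2\leq C/n$. Let $e_j=\max_i\mathrm{dist}(x_i^j,X_{j\tau}(x_i^0))$. We have $\nor{P_RD(q)P_R-D(q)}_{op}\leq C\varepsilon$. So \eqref{eq:resolvent} and \eqref{eq:trunc} give $\nor{u_j-u[q_{j\tau}]}\leq C(e_j+\varepsilon+\zeta_{j\tau})$. The trajectories of the continuous descent have Lipschitz velocities, and therefore
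\[
e_{j+1}\leq(1+C\tau)e_j+C\tau(\tau+\varepsilon+\zeta_{j\tau}),\qquad e_0=0 .
\]
It follows that $y_{j_0}\leq y_*/2+C_3(\tau+\varepsilon+Z)$.

We may assume $C_3(\tau+\varepsilon)\leq y_*/4$. The event $\mathcal{A}=\{C_3Z\leq y_*/4\}$ depends only on the initial positions, and has probability at least $1-C/n\geq1/2$. On $\mathcal{A}$ we have $y_j\leq y_*$ for all $j\geq j_0$.

\textbf{Step 4. The entropy of the joint law.} Let $\E'$ denote expectation given $p^N$ and $\mathcal{A}$, and let $\Pi_j$ be the corresponding law of $(x_1^j,\dots,x_n^j)$. Its entropy relative to the uniform measure on $(\T)^n$ is nonnegative. By the change of variables formula,
\[
\Ent(\Pi_{j+1})=\Ent(\Pi_j)-\int\log\det\nabla\Psi\,d\Pi_j .
\]
The density of $\Pi_0$ is at most $2\nor{q_0}_\infty^n$. By \eqref{eq:jac}, each iteration adds at most $Cn\tau$ to the entropy. Thus
\[
\cE_j=\frac\lambda n\Ent(\Pi_j)+\frac12\E'\Gamma_j^2
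\]
satisfies $\cE_j\geq0$ and $\cE_{j_0}\leq C$. When we add \eqref{eq:stepG} and \eqref{eq:jac}, the terms $\int\Delta f\,dq$ cancel:
\[
\frac{\cE_{j+1}-\cE_j}{\tau}\leq\E'\Big[-\Gamma^2+L\nor{\nabla f}_{L^1}+\varepsilon y+C\tau y^2\Big]+\frac Cn .
\]
For $j\geq j_0$, Equation \eqref{eq:loj} and $LC_1y^\theta\leq1/4$ give $L\nor{\nabla f}_{L^1}\leq\Gamma^2/2+2\varepsilon^2+Cw(y)\cI$. Since $y\leq\Gamma$, we also have $\varepsilon y+C\tau y^2\leq\Gamma^2/4+C\varepsilon^2$ for $\tau_0$ small. Summing over the iterations and using \eqref{eq:sumw},
\[
\tau\sum_{l=j_0}^{j-1}\E'\Gamma_l^2\leq C+Cj\tau\Big(\varepsilon^2+\frac1n\Big).
\]
By \eqref{eq:loj} and \eqref{eq:sumw} once more, the same bound holds for $\tau\sum_{l=j_0}^{j-1}\E'y_l^{2-\theta}$. For $j\geq2j_0$, the monotonicity of $y_l$ and Jensen's inequality give
\[
\E'y_j\leq\big(\E'y_j^{2-\theta}\big)^\beta\leq C\Big(\frac1{j\tau}+\frac1n+\varepsilon^2\Big)^\beta\leq C\big((j\tau)^{-\beta}+n^{-\beta}+\varepsilon\big).
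\]
For $j<2j_0$ this bound is trivial, because $j\tau\leq C$. Finally, $\MMD(q_j^n,p)\leq y_j+2\varepsilon$ by \eqref{eq:trunc}, and the complement of $\mathcal{A}$ contributes at most $C/n$. Taking the expectation over $p^N$ completes the proof.
\end{proof}

\end{document}
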